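# Model selection for contextual bandits with adversarial losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Foster, Krishnamurthy and Luo (2019) showed that a linear contextual bandit learner with $K$ actions can adapt to an unknown dimension $d_{m^\star}$, with regret $\tilde O(T^{2/3}(Kd_{m^\star})^{1/3})$. Their theorem requires stationary losses, exact linearity and well-conditioned features. We remove all three requirements and obtain the optimal dependence on the horizon and the dimension. Contexts are i.i.d. from an unknown distribution, and an oblivious adversary may change the loss function in every round. A polynomial-time algorithm then has regret
$$\tilde O\Big(\min_m\big\{\sqrt{Kd_mT}+\sqrt K\,\varepsilon_mT\big\}\Big),$$
where $\varepsilon_m$ is the unknown approximation error of the $m$-th class. In particular, the regret is $\tilde O(\sqrt{Kd_{m^\star}T})$ when every loss function lies in class $m^\star$. Obliviousness is necessary: against adaptively chosen linear losses, no bound of the form $T^\alpha d_{m^\star}^{1-\alpha}$ with $\alpha<1$ is possible, even with two actions and i.i.d. contexts. The main tool is a distribution-free test of the time-averaged loss that stays valid while both the losses and the learner's policy change.

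## 1 Introduction

A learner that uses a linear model must decide how many features to include. Too few leave an error that no amount of data removes, and too many slow learning down. With full information, this decision can be left to the data at almost no cost. With bandit feedback, the data needed to expose a small model may be data that the small model sees no reason to collect.

Foster, Krishnamurthy and Luo (2019), hereafter FKL, showed how to overcome this for linear contextual bandits. Their algorithm runs a small model until a statistical test refutes it. Refuting a model in favor of a $D$-dimensional one takes only about $\sqrt D$ samples, so little extra exploration is needed. This approach treats the loss function as a fixed object about which evidence accumulates. We ask: *Can a learner adapt to an unknown dimension when the loss function changes adversarially from round to round?*

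Two obstacles arise. First, an action that looked bad early on may be the best one overall, and the information missed by neglecting it cannot be collected later. Second, regression on the observed data does not estimate the average loss, because changes in the losses are confounded with changes in the policy. General aggregation methods avoid these obstacles, but their regret is of order $d_{m^\star}\sqrt{KT}$, which is vacuous once $d_{m^\star}\ge\sqrt T$.

We answer the question affirmatively. For i.i.d. contexts and obliviously chosen linear losses, we obtain regret $\tilde O(\sqrt{Kd_{m^\star}T})$ in polynomial time, with no condition on the feature distribution. The result is a special case of an oracle inequality that holds for arbitrary bounded losses. We also prove that an adaptive choice of losses makes such a guarantee impossible.

The proof has three ingredients. Since contexts are exchangeable, reweighting the data to the *harmonic mean* of the policies played yields a regression sample for the time-averaged loss. A two-sample statistic tests a fitted model on such samples at the $\sqrt D$ scale, without needing an accurate covariance estimate. Finally, the base learner earns negative regret on the actions where the harmonic mean is small, which pays for the weakness of the test on those actions.

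## 2 Preliminaries

Let $\mathcal X$ be a context space and $\mathcal A=\{1,\dots,K\}$, with $K\ge2$. Before play, an adversary fixes for each $t\le T$ the conditional law of a loss vector $\ell_t\in[0,1]^K$ given the context $x_t$. The pairs $(x_t,\ell_t)$ are independent, and every $x_t$ has the same unknown law $\mathcal D$. In round $t$ the learner sees $x_t$, selects $a_t$ and observes $\ell_t(a_t)$. It has no other access to $\mathcal D$. Write
$$f_t(x,a)=\mathbb E[\ell_t(a)\mid x_t=x],\qquad \mathrm{Reg}(\pi)=\sum_{t=1}^T\big(\ell_t(a_t)-\ell_t(\pi(x_t))\big).$$
The comparator $\pi:\mathcal X\to\mathcal A$ is any fixed policy, for instance $\pi^\star(x)=\arg\min_a\sum_tf_t(x,a)$. Losses are *stationary* if the pairs $(x_t,\ell_t)$ are identically distributed.

**Model selection with adversarial losses.** The learner is given feature maps $\phi^m:\mathcal X\times\mathcal A\to\mathbb R^{d_m}$ with $d_1<\dots<d_M$, each an initial segment of the next. Let $\mathcal F_m=\{\beta^\top\phi^m:\beta\in\mathbb R^{d_m}\}$. We measure approximation error by
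$$\varepsilon_m^2=\frac1T\sum_{t=1}^T\inf_{f\in\mathcal F_m}\|f_t-f\|_*^2,\qquad\text{where }\ \|h\|_*^2=\mathbb E_{x\sim\mathcal D}\max_ah(x,a)^2 .$$
The infimum is taken separately in each round. The problem is *realizable* if some $\mathcal F_m$ contains every $f_t$, and then $m^\star$ denotes the least such $m$.

**Related work.** FKL treat stationary realizable losses. They assume $\tau$-subgaussian features whose action-averaged second moment matrix has eigenvalues at least $\gamma^2$, and they prove the two bounds
$$\tilde O\Big(\tfrac{\tau^4}{\gamma^3}T^{2/3}(Kd_{m^\star})^{1/3}\Big)\quad\text{and}\quad\tilde O\Big(\tfrac{\tau^3}{\gamma^2}K^{1/4}T^{3/4}+\tfrac{\tau^5}{\gamma^4}\sqrt{Kd_{m^\star}T}\Big).$$
We take from them the strategy of testing and advancing, and the insight that a $\sqrt D$ testing rate is what matters. That rate comes from work of Dicker (2014) and Kong and Valiant (2018).

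Later testing-based methods also assume stationarity. Muthukumar and Krishnamurthy (2022) remove the eigenvalue condition when selecting between a multi-armed and a linear model, at a rate slower than $\sqrt T$. An early version of Krishnamurthy, Propp and Athey (2024) derives $\tilde O(\sqrt{Kd_{m^\star}T})$ regret from the FKL estimator under feature diversity conditions. Their published version instead assumes diminishing returns from larger classes. Like them, we compare the value that a fitted model predicts with observed losses. For a single known class, Foster, Gentile, Mohri and Zimmert (2020) adapt to unknown misspecification.

For adversarial losses, the available model selection guarantees come from aggregation (Agarwal et al., 2017). Marinov and Zimmert (2021) obtain $\tilde O(\max\{C,C^{-1}\log|\Pi_m|\}\sqrt{MKT})$ for policy classes $\Pi_m$ and a tuning parameter $C$. For linear classes $\log|\Pi_m|$ corresponds to $d_m$, so no choice of $C$ gives a square root of the dimension for all $m$. They also show that model selection is impossible for general policy classes. For multi-armed bandits with switching comparators, their lower bound and the algorithm of Qian and Wei (2026) separate adaptive from oblivious adversaries.

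Adversarial linear losses with i.i.d. contexts and a *known* dimension were studied by Neu and Olkhovskaya (2020), Liu, Wei and Zimmert (2023), and van Erven et al. (2025). Our base learner follows Neu and Olkhovskaya in running exponential weights on every context. Its inverse-probability bonus goes back to Auer et al. (2002), and the use of negative regret for model selection to Agarwal et al. (2017). Our test is related to the leave-out quadratic forms of Kline, Saggio and Sølvsten (2020) and Anatolyev and Sølvsten (2023).

**Technical preliminaries.** Fix $\delta\in(0,1)$ and let $\iota=\lceil8\log(2KT/\delta)\rceil$. The symbol $\tilde O$ hides powers of $\iota$. The symbol $\lesssim$ hides an absolute constant, and $C$ denotes one. We write $V^\dagger$ for the pseudoinverse and $\mathbf 1_a$ for the $a$-th basis vector of $\mathbb R^K$. The operators $\mathbb E_x$ and $\mathbb P_x$ integrate over a fresh context only.

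Let $\phi_d$ consist of the first $d$ coordinates of $\phi^M$, padded with zeros if necessary. A sequence $(f_s)$ is *$d$-linear* if there are vectors $\beta_s$ with
$$\sum_s\|f_s-\beta_s^\top\phi_d\|_*^2\le d .$$

A *weight* is a function $w\ge0$ on $\mathcal X\times\mathcal A$ with $\sum_aw(x,a)\le1$ for every $x$. Randomized policies are weights. Define
$$\langle w,h\rangle_x=\sum_aw(x,a)h(x,a),\qquad\|h\|_{w,x}^2=\langle w,h^2\rangle_x,\qquad\mathrm{val}(h)=\mathbb E_x\min_ah(x,a).$$
We repeatedly use the following consequence of the AM–GM inequality, valid for $\mu>0$ and $w(x,a)>0$:
$$|h(x,a)|\le\frac{\mu}{w(x,a)}+\frac{\|h\|_{w,x}^2}{\mu}.\tag{1}$$

Given $w$ and contexts $X=(X_1,\dots,X_N)$, the boldface vector $\mathbf h\in\mathbb R^{NK}$ has entries $\sqrt{w(X_i,a)}\,h(X_i,a)$. The *design matrix* of a feature map $\psi$ has rows $\sqrt{w(X_i,a)}\,\psi(X_i,a)^\top$. A *$w$-sample of $f$* of size $N$ is a pair $(X,Y)$ in which the $X_i$ are i.i.d. from $\mathcal D$ and $Y\in\mathbb R^{NK}$ satisfies
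$$\mathbb E[Y\mid X]=\mathbf f,\qquad\mathrm{Cov}(Y\mid X)\preceq2I .$$
All sample sizes below are at most $T$.

## 3 Model selection for adversarial linear contextual bandits

Our algorithm, AdvModCB, is shown in Algorithm 1. It proceeds in phases with candidate dimensions $d=1,2,4,\dots$. Time is divided into short frames, and a single policy is played throughout each frame. One random round of the frame trains a base learner. The other rounds are used only by a test, Certify, which decides when to double $d$.

> **Algorithm 1: AdvModCB**
>
> **Definitions.** Let $J=8\iota$, $k=3J+1$ and $n=\lfloor T/k\rfloor$. The first $nk$ rounds form $n$ frames of $k$ consecutive rounds. Let $\mathcal G$ be the set of powers of two $d\ge1$ with $4Kd\le n$, and put
> $$\mu_d=\sqrt{d/(Kn)},\qquad\rho_d=\iota\sqrt{Kdn}.$$
> Play arbitrarily in the leftover rounds, and in all rounds if $\mathcal G$ is empty. Otherwise begin with $d=1$.
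>
> **Phase with dimension $d$.** Start a new copy of BlockHedge$(d)$. For $N=1,2,\dots$, while frames remain:
>
> 1. Obtain the policy $p_N$ from BlockHedge. Assign the roles $0,1,\dots,3J$ to the rounds of the next frame by a uniformly random bijection. Play $p_N$ in every round of the frame.
> 2. Pass the round of role $0$ to BlockHedge. Let $\hat\Lambda$ be the total loss in the rounds of role $0$ in this phase.
> 3. Let $w$ be the harmonic mean of the policies of this phase:
> $$\frac1{w(x,a)}=\frac1N\sum_{s=1}^N\frac1{p_s(x,a)}.$$
> 4. For each nonzero role, take its observations $(x_s,a_s,\ell_s(a_s))_{s\le N}$ in this phase and form the sample $(x_s,y_s)_{s\le N}$, where
> $$y_s=\frac{\sqrt{w(x_s,a_s)}}{p_s(x_s,a_s)}\,\ell_s(a_s)\,\mathbf 1_{a_s}.$$
> 5. For each $j\le J$, run Certify on the samples of roles $3j-2$, $3j-1$ and $3j$. If at least $J/2$ runs reject and $2d\in\mathcal G$, begin a new phase with dimension $2d$.

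Note that $\mu_d\le1/(2K)$ for $d\in\mathcal G$. The base learner BlockHedge is described in Appendix A.4, where we prove the following guarantee.

**Proposition 1.** *Let $d\in\mathcal G$. The policies of BlockHedge$(d)$ always satisfy $p_s\ge\mu_d$. Suppose it is run for at most $n$ steps in the model of Section 2, with $d$-linear mean losses $(f_s)$. Then with probability at least $1-2e^{-\iota}$, for all $N$,*
$$\sum_{s\le N}\mathbb E_x\langle p_s,f_s\rangle_x\le\mathrm{val}\Big(\sum_{s\le N}\Big(f_s-\frac{2\mu_d}{p_s}\Big)\Big)+C_0\rho_d,$$
*where $C_0$ is an absolute constant.*

If $f$ is the average of $f_1,\dots,f_N$, the first term on the right equals $N\,\mathrm{val}(f-2\mu_d/w)$. So when $d$ is large enough, the learner competes with a benchmark in which every action is discounted by $2\mu_d/w$. The test uses this discount as its margin for error.

### 3.1 Key idea: Testing the time-averaged loss

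The first step is to forget the order of the observations.

**Lemma 2.** *Let $w$ be a weight, and let $(x_s,y_s)_{s\le N}$ be independent, with $x_s\sim\mathcal D$ and $y_s\in\mathbb R^K$. Suppose that for all $x$ and $a$,*
$$\mathbb E[y_s(a)\mid x_s=x]=\sqrt{w(x,a)}\,f_s(x,a),\qquad\frac1N\sum_s\mathbb E[y_sy_s^\top\mid x_s=x]\preceq I .$$
*Then the pairs, listed in uniformly random order, form a $w$-sample of $\frac1N\sum_sf_s$.*

For the responses in Algorithm 1, $\mathbb E[y_sy_s^\top\mid x_s=x]\preceq\mathrm{diag}(w(x,\cdot)/p_s(x,\cdot))$. The harmonic mean is the weight for which these matrices average to $I$. Every statistic we compute is invariant under reordering, so the shuffle is needed only in the analysis.

The second step is to detect a residual that is linear in a feature map $\psi\in\mathbb R^D$. Given two $w$-samples with design matrices $A_1$ and $A_2$, define
$$U=(Y^1)^\top A_1\big(A_1^\top A_1+A_2^\top A_2\big)^\dagger A_2^\top Y^2 .\tag{2}$$

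**Theorem 3.** *Let $r=\theta^\top\psi$, and let $(X^1,Y^1)$ and $(X^2,Y^2)$ be independent $w$-samples of size $N$, of $r+e_1$ and $r+e_2$ respectively. There is a quantity $Q\ge0$, determined by $\theta$ and the design matrices and equal to zero when $\theta=0$, with the following properties.*

*(i) For $\zeta\in(0,1)$, with probability at least $1-\zeta$,*
$$|U-Q|\le\frac Q2+C\Big(\frac{\sqrt D}{\zeta}+\|\mathbf e_1\|^2+\|\mathbf e_2\|^2\Big),$$
*where $\mathbf e_i$ is formed on the contexts $X^i$.*

*(ii) With probability at least $1-2e^{-\iota}$, for all $s>0$,*
$$\mathbb P_x\big(\|r\|_{w,x}^2>s\big)\le\frac{8Q}{Ns}+\frac{CD\iota}N .$$

No assumption is made on the distribution of $\psi$. The term linear in $D$ bounds only the probability of an exceptional set of contexts. Losses are bounded, so this set costs $\tilde O(D)$ regret however little the learner explores.

Algorithm 2 fits a small model $g$ and makes two checks. The first compares the learner's loss with the discounted value that $g$ predicts. The second searches for a residual in each larger dimension. It treats each dyadic range of $w$ separately, so that approximation error on frequently played actions cannot hide a residual on rarely played ones.

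> **Algorithm 2: Certify**
>
> **Input.** A dimension $d$, a weight $w\ge\mu_d$, a number $\hat\Lambda$, and samples $(X^i,Y^i)$ of size $N$ for $i=0,1,2$.
>
> 1. Let $A$ be the design matrix of $\phi_d$ on $X^0$. Let $g$ be the function $\tilde g=\phi_d^\top(A^\top A)^\dagger A^\top Y^0$, clipped to $[0,1]$.
> 2. Reject if $\hat\Lambda>\sum_{j=1}^N\min_a(g-\mu_d/w)(X_j^1,a)+C_1\rho_d$.
> 3. For each $D\in\mathcal G$ with $D>d$, and each integer $0\le l\le\log_2(1/\mu_d)$:
>    - Let $w^l=w\cdot\mathbb I\{2^{-l-1}<w\le2^{-l}\}$.
>    - For $i=1,2$, take $Y^i-\mathbf g$ and set to zero the coordinates where $w^l=0$.
>    - Compute (2) from these responses, with weight $w^l$ and features $\psi=(\phi_D,g)$. Reject if the result exceeds $C_2\iota^2(d+\sqrt D)$.
> 4. Otherwise accept.

**Proposition 4.** *There are absolute constants $C_1,C_2,C_3$ for which the following holds. Fix $d\in\mathcal G$, $N\le n$, a weight $w\ge\mu_d$, a number $\hat\Lambda$, and a function $f$ with values in $[0,1]$. Suppose Certify receives independent $w$-samples of functions $f^0,f^1,f^2$ with $\|f^i-f\|_*^2\le2\iota/N$.*

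*(a) If $\|f-\beta^\top\phi_d\|_*^2\le d/N$ for some $\beta$, and $\hat\Lambda\le N\,\mathrm{val}(f-2\mu_d/w)+(C_0+1)\rho_d$, then Certify accepts with probability at least $3/4$.*

*(b) If $\|f-\beta^\top\phi_D\|_*^2\le D/N$ for some $\beta$ and some $D\in\mathcal G$ with $D>d$, and $\hat\Lambda>N\,\mathrm{val}(f)+C_3\iota^2\rho_D$, then Certify rejects with probability at least $3/4$.*

### 3.2 Main result

Combining the base learner with the test gives the following guarantee.

**Theorem 5.** *For every context distribution, every oblivious loss sequence and every fixed policy $\pi$, AdvModCB guarantees with probability at least $1-\delta$ that*
$$\mathrm{Reg}(\pi)\le C\iota^{9/2}\min_{m\le M}\Big\{\sqrt{Kd_mT}+\sqrt K\,\varepsilon_mT\Big\}.$$
*In the realizable case, $\mathrm{Reg}(\pi)=\tilde O(\sqrt{Kd_{m^\star}T})$. The algorithm uses $\mathrm{poly}(K,T)$ arithmetic operations and evaluations of feature coordinates.*

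We note some features of this bound.

- The dependence on $d_{m^\star}$ and $T$ is optimal up to logarithms. Regret $\Omega(\sqrt{dT})$ is unavoidable even for stationary losses of known dimension (Chu et al., 2011).
- The bound does not involve $M$, $d_M$, eigenvalues, or norms of features or parameters. It also does not involve the amount by which the losses change.
- Adaptation cannot be achieved with only polylogarithmic dependence on $K$ (Zhu and Nowak, 2022). We do not prove that the exponent $1/2$ of $K$ is optimal, and the power of $\iota$ can probably be reduced.

**Subgaussian losses.** FKL allow unbounded losses. Clipping them introduces a negligible approximation error, which Theorem 5 absorbs.

**Corollary 6.** *Suppose the losses are real-valued and realizable, and $\mathbb P(|\ell_t(a)|>s)\le2e^{-s^2/\tau^2}$ for all $t,a$ and $s>0$, where $\tau$ is known. Then AdvModCB, run on clipped and rescaled losses with an added constant feature, has*
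$$\mathrm{Reg}(\pi^\star)=\tilde O\big(\tau\sqrt{Kd_{m^\star}T}\big)$$
*with probability at least $1-2\delta$.*

The assumptions of FKL imply this tail bound, up to a constant factor in $\tau$. Their setting is therefore a special case, and both of their bounds are improved.

### 3.3 Proof sketch

We outline the argument for realizable losses of dimension $D$, ignoring logarithms. The full proof is in Appendix B.

Suppose first that $d=D$. The fitted model $g$ is accurate, so no residual is found. By Proposition 1 the learner's loss is also below the value predicted by $g$, up to the permitted slack. Hence the phase never ends.

Now suppose $d<D$. Consider the last time the test passed, and let $f$ be the average loss function of the phase at that time. By Theorem 3, the $w$-weighted squared error of $g$ is at most $(d+\sqrt D)/N$ outside a set of contexts of probability $D/N$. By (1) and step 2 of Certify, the regret of the phase is at most
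$$\rho_d+N\big(\mathrm{val}(g-\mu_d/w)-\mathrm{val}(f)\big)\lesssim\rho_d+\frac{d+\sqrt D}{\mu_d}+D\lesssim\sqrt{Kn}\Big(\sqrt d+\sqrt{D/d}\Big)+D .$$
This is $O(\sqrt{KDn})$. The argument uses no property of the base learner beyond $p_s\ge\mu_d$ when $d$ is too small. A test with threshold $D$ in place of $\sqrt D$ would give only $D\sqrt{Kn}$ at $d=1$, which is the rate of the aggregation methods.

## 4 A lower bound for adaptive adversaries

An *adaptive* adversary may choose $f_t$ as a function of the earlier contexts, actions and observed losses. Such an adversary can make a complex environment indistinguishable from a simple one.

**Theorem 7.** *Let $K=2$, and let contexts be i.i.d. uniform on $\{1,\dots,d\}$. There are nested linear classes of dimensions $2$ and $d+2$ with the following property. Suppose an algorithm has expected regret at most $R>0$ on every stationary instance realized by $\mathcal F_1$. Then there are an adaptive adversary with all $f_t\in\mathcal F_2$ and a fixed policy $\pi$ for which*
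$$\mathbb E\,\mathrm{Reg}(\pi)\ge\min\Big\{\frac T{40},\frac{dT}{320R}\Big\}.$$

A guarantee $\tilde O(T^\alpha d_{m^\star}^{1-\alpha})$ would give $R=\tilde O(T^\alpha)$. For $d=\lceil T^\alpha\rceil$, Theorem 7 then forces regret $\tilde\Omega(T)$, while the guarantee promises $\tilde O(T^{1-(1-\alpha)^2})$. So no such guarantee exists for $\alpha<1$.

## 5 Discussion

With i.i.d. contexts, adapting to the dimension of a linear model does not require stationarity, realizability or feature diversity. It does require that the losses not react to the learner. Several questions remain open.

1. What is the optimal dependence on $K$? With a known dimension and a context simulator it is logarithmic (Dai et al., 2023), whereas we pay $\sqrt K$.
2. Can a learner adapt simultaneously to the dimension and to the number of times the comparator policy switches?
3. Lemma 2 does not use linearity. Which nonlinear classes admit a counterpart of Theorem 3?

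## References

- A. Agarwal, H. Luo, B. Neyshabur and R. Schapire. Corralling a band of bandit algorithms. *COLT*, 2017.
- S. Anatolyev and M. Sølvsten. Testing many restrictions under heteroskedasticity. *Journal of Econometrics*, 2023. arXiv:2003.07320.
- W. Anderson and R. Duffin. Series and parallel addition of matrices. *Journal of Mathematical Analysis and Applications*, 1969.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 2005.
- W. Chu, L. Li, L. Reyzin and R. Schapire. Contextual bandits with linear payoff functions. *AISTATS*, 2011.
- Y. Dai, H. Luo, C.-Y. Wei and J. Zimmert. Refined regret for adversarial MDPs with linear function approximation. *ICML*, 2023.
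- L. Dicker. Variance estimation in high-dimensional linear models. *Biometrika*, 2014.
- T. van Erven, J. Mayo, J. Olkhovskaya and C.-Y. Wei. An improved algorithm for adversarial linear contextual bandits via reduction. *NeurIPS*, 2025. arXiv:2508.11931.
- J. Forster and M. Warmuth. Relative expected instantaneous loss bounds. *Journal of Computer and System Sciences*, 2002.
- D. Foster, C. Gentile, M. Mohri and J. Zimmert. Adapting to misspecification in contextual bandits. *NeurIPS*, 2020.
- D. Foster, A. Krishnamurthy and H. Luo. Model selection for contextual bandits. *NeurIPS*, 2019. arXiv:1906.00531.
- D. Freedman. On tail probabilities for martingales. *Annals of Probability*, 1975.
- P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- P. Kline, R. Saggio and M. Sølvsten. Leave-out estimation of variance components. *Econometrica*, 2020.
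- W. Kong and G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.
- S. K. Krishnamurthy, A. M. Propp and S. Athey. Towards costless model selection in contextual bandits: a bias-variance perspective. *AISTATS*, 2024. arXiv:2106.06483.
- T. Lattimore. The Pareto regret frontier for bandits. *NeurIPS*, 2015.
- H. Liu, C.-Y. Wei and J. Zimmert. Bypassing the simulator: near-optimal adversarial linear contextual bandits. *NeurIPS*, 2023. arXiv:2309.00814.
- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021. arXiv:2110.13282.
- V. Muthukumar and A. Krishnamurthy. Universal and data-adaptive algorithms for model selection in linear contextual bandits. *ICML*, 2022. arXiv:2111.04688.
- G. Neu and J. Olkhovskaya. Efficient and robust algorithms for adversarial linear contextual bandits. *COLT*, 2020. arXiv:2002.00287.
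- J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
- Y. Zhu and R. Nowak. Pareto optimal model selection in linear bandits. *AISTATS*, 2022. arXiv:2102.06593.

## A Preliminaries for the main results

### A.1 Concentration and uniform convergence

Besides the inequalities of Markov, Chebyshev, Hoeffding–Azuma and Ville, we use three published facts.

- **Freedman's inequality** (Freedman, 1975). Suppose martingale differences are bounded by $R$ and their conditional variances sum to at most $v$. Then with probability at least $1-e^{-\iota}$, all partial sums are at most $\sqrt{2v\iota}+R\iota$.
- **Relative deviations** (a consequence of Boucheron et al., 2005, Theorem 5.1). Let a family of sets have growth function $\mathcal S$, and let $P_N$ be the empirical measure of $N$ i.i.d. draws from $P$. With probability at least $1-\zeta$, every set $E$ in the family satisfies $P(E)\le2P_N(E)+\frac4N\log\frac{4\mathcal S(2N)}\zeta$.
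- **Warren's bound** (in the form given by Goldberg and Jerrum, 1995). Any $m\ge D$ polynomials of degree at most two in $D$ real variables realize at most $(16em/D)^D$ sign patterns.

**Lemma 8.** *Fix a weight $w$ and a feature map $\psi\in\mathbb R^D$, and draw $N$ contexts independently from $\mathcal D$. With probability at least $1-e^{-\iota}$, every $h=\theta^\top\psi$ and every $s>0$ satisfy*
$$\mathbb P_x\big(\|h\|_{w,x}^2>s\big)\le\frac{2\|\mathbf h\|^2}{Ns}+\frac{CD\iota}N,\qquad\mathbb E_x\min\{s,\|h\|_{w,x}^2\}\le\frac{2\|\mathbf h\|^2+CsD\iota}N .$$

**Proof.** Consider the sets $E=\{x:\|\theta^\top\psi\|_{w,x}^2>s\}$. By rescaling $\theta$, each of them arises with $s=1$. Membership of a given $x$ is then determined by the sign of a quadratic polynomial in $\theta$. Warren's bound, or the trivial bound $2^{2N}$ when $2N<D$, gives $\log\mathcal S(2N)\lesssim D\iota$. Hence $P(E)\le2P_N(E)+CD\iota/N$ for all these sets, with the stated probability. The first claim follows from Markov's inequality for $P_N$. The second follows by integrating over thresholds in $(0,s)$. ∎

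### A.2 Proof of Lemma 2

The case $N=1$ is immediate, so let $N\ge2$. Let $\sigma$ be the random permutation, and set $X_i=x_{\sigma(i)}$ and $Y_i=y_{\sigma(i)}$. Since the contexts are i.i.d., $X$ is an i.i.d. sequence independent of $\sigma$. Given $(X,\sigma)$, the $Y_i$ are independent, and $Y_i$ has the law of $y_{\sigma(i)}$ given context $X_i$. Averaging over $\sigma$ gives the required mean, and also gives $\mathbb E[Y_iY_i^\top\mid X]\preceq I$.

Let $\nu_s(x)$ be $\mathbb E[y_s\mid x_s=x]$ minus its average over $s$. The block matrix $\Gamma$ with blocks $\Gamma_{ij}=\frac1N\sum_s\nu_s(X_i)\nu_s(X_j)^\top$ is positive semidefinite. By the law of total covariance, $\Gamma_{ii}\preceq\mathrm{Cov}(Y_i\mid X)\preceq I$. Since $\sum_s\nu_s=0$, for $i\ne j$ we have
$$\mathrm{Cov}(Y_i,Y_j\mid X)=\frac1{N(N-1)}\sum_{s\ne s'}\nu_s(X_i)\nu_{s'}(X_j)^\top=-\frac{\Gamma_{ij}}{N-1}.$$
Thus $\mathrm{Cov}(Y\mid X)+\Gamma/(N-1)$ is block diagonal, with blocks $\mathrm{Cov}(Y_i\mid X)+\Gamma_{ii}/(N-1)\preceq2I$. The claim follows because $\Gamma\succeq0$. ∎

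### A.3 Clipped least squares

Let $(X,Y)$ be a $w$-sample of size $N$, where $w\ge\mu>0$. Let $A$ be the design matrix of $\phi=\phi_d$, and let $V=A^\top A$. Define the following functions of $(x,a)$.

- The *estimate* $\hat f$ is $\phi^\top V^\dagger A^\top Y$, clipped to $[-1,2]$.
- The *leverage* $u$ is $\min\{1,\phi^\top V^\dagger\phi\}$ if $\phi\in\mathrm{range}(V)$, and is $1$ otherwise.
- The *width* is $c=u+\mu/w$, which lies in $[0,2]$.

**Lemma 9.** *Suppose $(X,Y)$ is a $w$-sample of $f=\beta^\top\phi+\Delta$, where $f$ has values in $[0,1]$, and let $e=\hat f-f$. There is a function $B:\mathcal X\to[0,1]$, depending on the sample only through its unordered contexts, such that at every $(x,a)$,*
$$|\mathbb E[e\mid X]|\le2(c+B),\qquad\mathbb E[e^2\mid X]\le4(c+B).\tag{3}$$
*Moreover,*
$$\mathbb E\,\mathbb E_x\big[\langle w,c\rangle_x+B(x)\big]\lesssim K\mu+\frac{d\iota}N+\frac{\|\Delta\|_*^2}\mu.\tag{4}$$

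**Proof.** Put $\theta=V^\dagger A^\top\boldsymbol\Delta$, $\kappa=\theta^\top\phi-\Delta$ and $B(x)=\min\{1,\|\kappa\|_{w,x}^2/\mu\}$. By (1),
$$u+\min\{1,|\kappa|\}\le c+B .$$
If $u=1$ or $|\kappa|>1$, then (3) follows from $|e|\le2$. Otherwise $\phi\in\mathrm{range}(V)$, so the unclipped error $\tilde e$ has conditional mean $\kappa$ and conditional variance at most $2u$. Hence $\mathbb E[\tilde e^2\mid X]\le|\kappa|+2u$. Since $f\in[0,1]$, we have $|e|\le|\tilde e|$ and $|e-\tilde e|\le(|\tilde e|-1)_+\le\tilde e^2/4$. These facts give (3).

To bound the leverage we use a leave-one-out argument, as in Forster and Warmuth (2002). For a fresh context $x$, let
$$S=\sum_aw(x,a)\phi(x,a)\phi(x,a)^\top,\qquad\lambda=\mathrm{tr}\big((V+S)^\dagger S\big).$$
We claim that $\langle w,u\rangle_x\le2\lambda$. This is trivial if $\lambda\ge1/2$. If $\lambda<1/2$, then $S\preceq(V+S)/2$, so $V\succeq(V+S)/2$. The matrices $V$ and $V+S$ then have the same range, which contains every $\phi(x,a)$, and $\langle w,u\rangle_x\le\mathrm{tr}(V^\dagger S)\le2\lambda$.

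The analogous traces for all $N+1$ contexts sum to $\mathrm{rank}(V+S)\le d$. By exchangeability, $\mathbb E\lambda\le d/(N+1)$. Therefore $\mathbb E\,\mathbb E_x\langle w,c\rangle_x\le2d/N+K\mu$.

Finally,
$$\mathbb E_xB\le\frac2\mu\,\mathbb E_x\min\{\mu,\|\theta^\top\phi\|_{w,x}^2\}+\frac{2\|\Delta\|_*^2}\mu .$$
Apply Lemma 8 with $s=\mu$, using $\|A\theta\|\le\|\boldsymbol\Delta\|$ and $\mathbb E\|\boldsymbol\Delta\|^2\le N\|\Delta\|_*^2$. The failure event of that lemma contributes at most $e^{-\iota}\le1/N$ to $\mathbb E\,\mathbb E_xB$. This proves (4). ∎

### A.4 The base learner (BlockHedge)

BlockHedge runs exponential weights over blocks of steps. Within a block, rejection sampling gives the recorded data a fixed design, while the policy continues to respond to the losses.

> **Algorithm 3: BlockHedge$(d)$**
>
> Let $\mu=\mu_d$, $b=\lceil\sqrt{dn}\rceil$ and $\eta=1/(26b)$. For a policy $q$ and a function $v$, let $q^v$ be the policy with $q^v(x,a)\propto q(x,a)\exp(-\eta v(x,a))$.
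>
> Start with $q$ uniform. In each block of $b$ steps, set $w=q/4+\mu$ and $\hat f_0=0$. For $i=1,\dots,b$:
>
> 1. Output the policy $p=(1-K\mu)\,q^{(i-1)\hat f_{i-1}}+\mu$, and receive $(x,a,\ell(a))$ with $a\sim p(x,\cdot)$.
> 2. With probability $w(x,a)/p(x,a)$, set $y=\ell(a)\mathbf 1_a/\sqrt{w(x,a)}$. Otherwise set $y=0$. Record $(x,y)$.
> 3. Compute the estimate $\hat f_i$ and the width $c_i$ of Appendix A.3 from the $i$ records of this block.
>
> At the end of the block, replace $q$ by $q^v$, where $v=b(\hat f_b-5c_b)$.

At each context, every vector $v$ used to tilt $q$ lies in the box $\mathcal B=[-11b,2b]^K$. On this box $q/2\le q^v\le2q$, because $13\eta b=1/2$. Since $K\mu\le1/2$, it follows that $p\ge w\ge\mu$. So step 2 is well defined and $w$ is a weight.

**Proof of Proposition 1.** Write $f_s=\beta_s^\top\phi_d+\Delta_s$, with $\sum_s\|\Delta_s\|_*^2\le d$.

*Estimation within a block.* Condition on the history before a block, and number its steps $1,\dots,b$. Given the past and the current context $x$, action $a$ is both played and retained with probability $w(x,a)$, independently of the loss vector. The law of each record therefore does not depend on earlier records. So the records are independent and satisfy the hypotheses of Lemma 2.

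Let $F_i=f_1+\dots+f_i$. By Lemma 2, the first $i$ records form a $w$-sample of $F_i/i$ after shuffling. Let $e_i=\hat f_i-F_i/i$, let $B_i$ be given by Lemma 9, and define
$$R_i=i\,\mathbb E_x\big[\langle q,c_i\rangle_x+B_i(x)\big]\in[0,3b],\qquad\omega=K\mu b+d\iota+\frac1\mu\sum_{s=1}^b\|\Delta_s\|_*^2 .$$
By (4), the bound $q\le4w$ and the convexity of $\|\cdot\|_*^2$, we have $\mathbb ER_i\lesssim\omega$.

*Effect of the estimation error.* At a fixed context $x$, define the following functions of $v\in\mathcal B$:
$$\Phi(v)=-\frac1\eta\log\langle q,\exp(-\eta v)\rangle_x,\qquad\Psi_i(v)=\frac1\eta\langle q^v,f_{i+1}\rangle_x\quad(1\le i<b),\qquad\Psi_b=\Phi .$$
Their partial derivatives are $\partial_a\Phi=q^v(x,a)$ and, for $i<b$,
$$\partial_a\Psi_i=-q^v(x,a)\big(f_{i+1}(x,a)-\langle q^v,f_{i+1}\rangle_x\big).$$
Their second derivatives in a direction $z$ are, respectively,
$$-\eta\,\mathrm{Var}_{q^v}(z)\qquad\text{and}\qquad\eta\,\mathbb E_{q^v}\big[(f_{i+1}-\mathbb E_{q^v}f_{i+1})(z-\mathbb E_{q^v}z)^2\big].$$
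Hence for all $1\le i\le b$, on $\mathcal B$,
$$|\partial_a\Psi_i|\le2q(x,a),\qquad|z^\top\nabla^2\Psi_i\,z|\le2\eta\langle q,z^2\rangle_x .$$

Let $Z_i=\mathbb E_x[\Psi_i(i\hat f_i)-\Psi_i(F_i)]$. The gradient of $\Psi_i$ at $F_i$ is deterministic, because the adversary is oblivious. Taylor's theorem and (3) therefore give
$$|\mathbb EZ_i|\le(4+4\eta i)\,\mathbb ER_i\lesssim\omega .$$
The gradient bound gives $|Z_i|\le2i\,\mathbb E_x\langle q,|e_i|\rangle_x\le4b$. Together with Jensen's inequality and (3), it also gives $\mathbb EZ_i^2\le16i\,\mathbb ER_i\lesssim b\omega$.

*Loss within a block.* By Hoeffding's lemma, $\langle q^{F_i},f_{i+1}\rangle_x\le\Phi(F_{i+1})-\Phi(F_i)+\eta$. Summing over $0\le i<b$ and using $\Phi(0)=0$ gives
$$\sum_{s=1}^b\mathbb E_x\langle p_s,f_s\rangle_x\le K\mu b+1+\eta\sum_{i=1}^{b-1}Z_i+\mathbb E_x\Phi(F_b).$$
For the end-of-block update $v$, the gradient bound yields
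$$\mathbb E_x\Phi(F_b)=\mathbb E_x\Phi(b\hat f_b)-Z_b\le\mathbb E_x\Phi(v)+10R_b-Z_b .$$
Define $\xi=\eta\sum_{i<b}Z_i-Z_b+13R_b$. Then
$$\sum_{s=1}^b\mathbb E_x\langle p_s,f_s\rangle_x\le\mathbb E_x\Phi(v)-3R_b+\xi+K\mu b+1.\tag{5}$$
Since $\eta b\le1$, the preceding bounds give $|\xi|\lesssim b$, $\mathbb E\xi\lesssim\omega$ and $\mathbb E\xi^2\lesssim b\omega$.

*Summing over blocks.* We now index complete blocks by a superscript $j$, and write $e^j,c^j,B^j,R^j$ for the quantities at the end of block $j$. All sums over $j$ run over an arbitrary initial segment of the complete blocks. We have
$$\sum_j\omega^j\le K\mu n+\frac{nd\iota}b+\frac d\mu\le3\rho_d,\qquad b\iota\le2\rho_d .$$
By Freedman's inequality, with probability at least $1-e^{-\iota}$ all the sums $\sum_j\xi^j$ are $\lesssim\rho_d$. The potentials telescope at each context:
$$\sum_j\Phi^j(v^j)=-\frac1\eta\log\Big(\frac1K\sum_a\exp\Big(-\eta\sum_jv^j(x,a)\Big)\Big)\le\min_a\sum_jv^j(x,a)+\frac{\log K}\eta .$$
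By (5), the total loss over these blocks is therefore at most
$$\mathrm{val}\Big(\sum_jv^j\Big)-3\sum_jR^j+C\rho_d.\tag{6}$$

*Optimism.* We have $|e^j|\le2$, and $\exp(z)\le1+z+z^2$ for $|z|\le1$. So (3) implies that $\exp(\frac14(e^j-3c^j-3B^j))$ has conditional expectation at most $1$ at every $(x,a)$, given the earlier blocks. It follows that
$$\mathbb E_x\,\frac1K\sum_a\exp\Big(\frac14\sum_j(e^j-3c^j-3B^j)(x,a)\Big)$$
is a nonnegative supermartingale starting at $1$. By Ville's inequality it stays below $\exp(\iota)$ with probability at least $1-e^{-\iota}$. On that event, Jensen's inequality and the fact that $B^j$ does not depend on $a$ give
$$b\,\mathbb E_x\max_a\sum_j(e^j-3c^j)(x,a)\le4b(\iota+\log K)+3\sum_jR^j.\tag{7}$$

For every step $s$ of block $j$ we have $c^j\ge\mu/w^j\ge\mu/p_s$. Hence
$$v^j\le\sum_{s\in\text{block }j}\Big(f_s-\frac{2\mu}{p_s}\Big)+b(e^j-3c^j).$$
Substituting this into (6) and using (7) proves the claim when $N$ is a multiple of $b$. An incomplete block adds at most $b$ to the left side of the claim and removes at most $2b$ from the right side, and $b\lesssim\rho_d$. ∎

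## B Proofs from Section 3

### B.1 Proof of Theorem 3

Let $V_i=A_i^\top A_i$, $V=V_1+V_2$ and $H=A_1V^\dagger A_2^\top$. The matrix $H$ is an off-diagonal block of the orthogonal projection onto the column space of the stacked design matrix. So $\|H\|_{\mathrm{op}}\le1$ and $\|H\|_F^2\le D$. Put $\mathbf r_i=A_i\theta$ and $Q=\mathbf r_1^\top H\mathbf r_2$.

We first record an identity for the parallel sum $V_1V^\dagger V_2$ (Anderson and Duffin, 1969). Let $\theta_1=V^\dagger V_2\theta$ and $\theta_2=\theta-\theta_1$. Since $\mathrm{range}(V_2)\subseteq\mathrm{range}(V)$, we have $V\theta_1=V_2\theta$, that is, $V_1\theta_1=V_2\theta_2$. Since $A_2V^\dagger V=A_2$, we also have $H\mathbf r_2=A_1\theta_1$ and $H^\top\mathbf r_1=A_2\theta_2$. Therefore
$$Q=\theta^\top V_1\theta_1=\|A_1\theta_1\|^2+\|A_2\theta_2\|^2=\|H\mathbf r_2\|^2+\|H^\top\mathbf r_1\|^2.\tag{8}$$

*Part (i).* Condition on the contexts, and let $\Xi=\|\mathbf e_1\|^2+\|\mathbf e_2\|^2$. Write $Y^i=\mathbf m_i+\xi_i$, where $\mathbf m_i=\mathbf r_i+\mathbf e_i$. The vectors $\xi_1$ and $\xi_2$ are independent and centered, with covariances at most $2I$. The mean of $U$ is $\mathbf m_1^\top H\mathbf m_2$, and by (8) and Cauchy–Schwarz,
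$$|\mathbf m_1^\top H\mathbf m_2-Q|\le\sqrt{\Xi Q}+\Xi/2 .$$
The terms $\xi_1^\top H\mathbf m_2$, $\mathbf m_1^\top H\xi_2$ and $\xi_1^\top H\xi_2$ are uncorrelated, so
$$\mathrm{Var}(U)\le2\|H\mathbf m_2\|^2+2\|H^\top\mathbf m_1\|^2+4\|H\|_F^2\le4(Q+\Xi+D).$$
By Chebyshev's inequality, with probability at least $1-\zeta$,
$$|U-Q|\le\sqrt{\Xi Q}+\frac\Xi2+2\sqrt{\frac{Q+\Xi+D}\zeta}\le\frac Q2+C\Big(\Xi+\frac{\sqrt D}\zeta\Big).$$

*Part (ii).* If $\|r\|_{w,x}^2>s$, then $\|\theta_i^\top\psi\|_{w,x}^2>s/4$ for at least one $i$. Lemma 8 is uniform over parameters, so it applies to $\theta_i$ on the contexts $X^i$ even though $\theta_i$ depends on the data. Adding the two bounds and using (8) proves the claim. ∎

### B.2 Proof of Proposition 4

Write $\mu=\mu_d$. There are at most $\iota$ levels $l$ and at most $\iota$ dimensions in $\mathcal G$.

Condition on sample $0$, which fixes $g$. The responses in step 3 are then independent $w^l$-samples of $f^1-g$ and $f^2-g$. We apply Theorem 3(i) with $\zeta=1/(100\iota^2)$, so that all its applications hold together with probability at least $0.99$. The summands in step 2 lie in $[-1,1]$, so with probability at least $0.99$,
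$$\Big|\sum_{j=1}^N\min_a(g-\mu/w)(X^1_j,a)-N\,\mathrm{val}(g-\mu/w)\Big|\le10\sqrt N.\tag{9}$$

**Part (a).** Let $\Delta^0=f^0-\beta^\top\phi_d$, so that $N\|\Delta^0\|_*^2\lesssim d+\iota$. Let $h=\tilde g-\beta^\top\phi_d$. On sample $0$, the vector $\mathbf h$ is the projection of $\boldsymbol\Delta^0+(Y^0-\mathbf f^0)$ onto a subspace of dimension at most $d$ determined by $X^0$. Hence
$$\mathbb E\|\mathbf h\|^2\le N\|\Delta^0\|_*^2+2d\lesssim d+\iota .$$
By Markov's inequality and Lemma 8, $\mathbb E_x\min\{1,\|h\|_{w,x}^2\}\lesssim d\iota/N$ with probability at least $0.98$. Since $f$ takes values in $[0,1]$ and $g$ is the clipping of $\tilde g$ to that interval,
$$\|g-f\|_{w,x}^2\le\min\{1,\|\tilde g-f\|_{w,x}^2\}\le2\min\{1,\|h\|_{w,x}^2\}+2\|f-\beta^\top\phi_d\|_{w,x}^2 .$$
On the same event, therefore,
$$\mathbb E_x\|g-f\|_{w,x}^2\lesssim d\iota/N.\tag{10}$$

By (1), (10) and the identity $d\iota/\mu=\rho_d$,
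$$N\,\mathrm{val}(g-\mu/w)\ge N\,\mathrm{val}(f-2\mu/w)-C\rho_d .$$
Together with (9) and the hypothesis on $\hat\Lambda$, this shows that step 2 does not reject if $C_1$ is large enough.

For step 3, apply Theorem 3 with $\theta=0$ and $e_i=f^i-g$. By (10), the hypothesis on $f^i$ and Markov's inequality, $\|\mathbf e_1\|^2+\|\mathbf e_2\|^2\lesssim d\iota$ with probability at least $0.99$, where the vectors are formed with the weight $w$. Replacing $w$ by $w^l$ only decreases these norms. So every statistic is $\lesssim\iota^2\sqrt D+d\iota$, and step 3 does not reject if $C_2$ is large enough. The failure probabilities sum to less than $1/4$.

**Part (b).** Fix $C_1$ and $C_2$ as in part (a). We show that, on an event of probability at least $3/4$, acceptance implies $\hat\Lambda\le N\,\mathrm{val}(f)+C_3\iota^2\rho_D$.

Apply Theorem 3 with $r=\beta^\top\phi_D-g$, which is linear in $\psi=(\phi_D,g)$, and with $e_i=f^i-\beta^\top\phi_D$. We have $N\|e_i\|_*^2\lesssim D\iota$. So with probability at least $0.99$,
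$$W:=\sum_{i=1}^2\sum_{j=1}^N\sum_ae_i(X_j^i,a)^2\lesssim KD\iota .$$
Let $Q_l$ be the quantity of Theorem 3 at level $l$. Since $w^l\le2^{-l}$, the error term $\|\mathbf e_1\|^2+\|\mathbf e_2\|^2$ at that level is at most $2^{-l}W$. If Certify accepts, Theorem 3(i) gives
$$Q_l\lesssim\alpha+2^{-l}W,\qquad\text{where }\alpha=\iota^2(d+\sqrt D).$$

Let $G_l(x)$ be the maximum of $|r(x,a)|$ over the actions with $w^l(x,a)>0$, and let it be $0$ if there are none. If $G_l(x)>z$, then $\|r\|_{w^l,x}^2>2^{-l-1}z^2$. Theorem 3(ii) holds at all levels except with probability $2\iota e^{-\iota}$, and it gives, for all $z>0$,
$$\mathbb P_x(G_l>z)\lesssim\frac{2^l\alpha}{Nz^2}+\min\Big\{1,\frac W{Nz^2}\Big\}+\frac{D\iota}N .$$
Integrating over $z\in[2^l\mu,1]$, we obtain
$$N\,\mathbb E_x\big(\min\{1,G_l\}-2^l\mu\big)_+\lesssim\frac\alpha\mu+\sqrt{NW}+D\iota\lesssim\iota\rho_D.\tag{11}$$
The last step uses $N\le n$, $D\le n$ and
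$$\frac{d+\sqrt D}\mu=\sqrt{Kn}\big(\sqrt d+\sqrt{D/d}\big)\le2\sqrt{KDn}.$$

Pointwise, $g-f\le\min\{1,|r|\}+|f-\beta^\top\phi_D|$. Every pair $(x,a)$ belongs to some level $l$, and at that level $\mu/w\ge2^l\mu$. Summing (11) over the levels therefore gives
$$N\,\mathrm{val}(g-\mu/w)-N\,\mathrm{val}(f)\le N\,\mathbb E_x\max_a(g-f-\mu/w)\lesssim\sqrt{ND}+\iota^2\rho_D .$$
By (9), acceptance in step 2 now implies $\hat\Lambda\le N\,\mathrm{val}(f)+C_3\iota^2\rho_D$ for a suitable constant $C_3$. The failure probabilities again sum to less than $1/4$. ∎

### B.3 Proof of Theorem 5

**The target dimension.** Fix an $m$ attaining the minimum. Let $d_\star$ be the least power of two with $d_\star\ge d_m$ and $d_\star>T\varepsilon_m^2$. Then $(f_t)$ is $d_\star$-linear, and $d_\star\le2\max\{d_m,T\varepsilon_m^2\}$. It suffices to prove
$$\mathrm{Reg}(\pi)\lesssim\iota^{9/2}\sqrt{Kd_\star T}.$$
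If $d_\star\notin\mathcal G$, then $T\le k(n+1)\le4kKd_\star$, and this bound follows from $\mathrm{Reg}(\pi)\le T$. So assume $d_\star\in\mathcal G$.

**Good events for one phase.** Condition on the history at the start of a phase with $d\le d_\star$. For the analysis, let the phase continue through all remaining frames regardless of the tests. This continuation agrees with the real run until the phase ends.

Let $\bar f_s$ be the average of $f_t$ over the $s$-th frame of the phase. By convexity, $(\bar f_s)$ is $d_\star$-linear. The rounds of role $0$ are independent across frames, with context law $\mathcal D$ and mean losses $\bar f_s$. So BlockHedge faces an instance of the model of Section 2.

For each $N$, define
$$f_{(N)}=\frac1N\sum_{s\le N}\bar f_s,\qquad\Lambda_N=\sum_{s\le N}\mathbb E_x\langle p_s,\bar f_s\rangle_x .$$
Let $f^j_{(N)}$ be the average of $f_t$ over the first $N$ rounds of role $j$. Let $w_N$ and $\hat\Lambda_N$ be the values of $w$ and $\hat\Lambda$ after $N$ frames. By convexity, $\|f_{(N)}-\beta^\top\phi_{d_\star}\|_*^2\le d_\star/N$ for some $\beta$. We require three events.

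1. *For all $N$, $|\hat\Lambda_N-\Lambda_N|\le\sqrt{n\iota}\le\rho_d$.* By Hoeffding–Azuma, this fails with probability at most $2ne^{-2\iota}$.
2. *For all $N$ and $j$, $\|f^j_{(N)}-f_{(N)}\|_*^2\le2\iota/N$.* Roles are assigned independently across frames. By Hoeffding's inequality, the difference at a fixed $(x,a)$ exceeds $\sqrt{\iota/N}$ in absolute value with probability at most $2e^{-2\iota}$. By Markov's inequality, except with probability $e^{-\iota}$, the contexts at which this happens for some $a$ have mass at most $2Ke^{-\iota}\le1/N$. This gives the bound for one pair $(N,j)$, so the event fails with probability at most $Te^{-\iota}$.
3. *If $d=d_\star$, then for all $N$, $\Lambda_N\le N\,\mathrm{val}(f_{(N)}-2\mu_d/w_N)+C_0\rho_d$.* By Proposition 1, this fails with probability at most $2e^{-\iota}$.

**The votes.** Let $\mathcal H$ be the $\sigma$-algebra generated by all role assignments, all observations of role $0$, and the coins of BlockHedge. The policies $p_s$, the weights $w_N$, the numbers $\hat\Lambda_N$ and the three events are $\mathcal H$-measurable.

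The adversary is oblivious, and BlockHedge never sees the rounds of nonzero role. So given $\mathcal H$ those rounds are independent, and round $t$ in frame $s$ has $x_t\sim\mathcal D$, $a_t\sim p_s(x_t,\cdot)$ and mean loss $f_t$. By Lemma 2, for each $N$ the nonzero roles supply independent $w_N$-samples of the functions $f^j_{(N)}$.

On the three events, Proposition 4 therefore applies to each of $J$ conditionally independent runs of Certify, with $f=f_{(N)}$. An outcome of probability at least $3/4$ occurs in more than $J/2$ runs, except with probability $e^{-J/8}=e^{-\iota}$. After a union bound over $N$, the following statements hold except with total probability $6Te^{-\iota}$.

- If $d=d_\star$, then by part (a) the phase never advances. By event 3, $\Lambda_N-N\,\mathrm{val}(f_{(N)})\le C_0\rho_{d_\star}$ for all $N$.
- If $d<d_\star$ and the phase does not advance after frame $N$, then by part (b) and event 1, $\Lambda_N-N\,\mathrm{val}(f_{(N)})\le(C_3+1)\iota^2\rho_{d_\star}$.

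**Final bound.** Suppose these statements hold in every phase that is reached with $d\le d_\star$. Then $d$ never exceeds $d_\star$, and there are at most $\iota$ phases.

Consider a phase that lasts $N+1$ frames. If $N\ge1$, it did not advance after frame $N$. Its last frame costs at most $k$, and $\mathbb E_xf_{(N)}(x,\pi(x))\ge\mathrm{val}(f_{(N)})$. Writing $p_{(t)}$ for the policy played in round $t$, we get
$$\sum_{t\in\text{phase}}\mathbb E_x\big[\langle p_{(t)},f_t\rangle_x-f_t(x,\pi(x))\big]\le k\big(1+\Lambda_N-N\,\mathrm{val}(f_{(N)})\big)\lesssim k\iota^2\rho_{d_\star}.$$
If $N=0$, the sum is at most $k$, so the final bound holds as well.

By Hoeffding–Azuma, except with probability $e^{-\iota}$, the realized regret exceeds the total of these sums by at most $2\sqrt{T\iota}+k$. The term $k$ accounts for the leftover rounds. Since $nk\le T$ and $k\lesssim\iota$,
$$\mathrm{Reg}(\pi)\lesssim k\iota^4\sqrt{Kd_\star n}+\sqrt{T\iota}\lesssim\iota^{9/2}\sqrt{Kd_\star T}.$$
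The total failure probability is at most $7T^2e^{-\iota}\le\delta$.

**Running time.** The algorithm uses at most $T$ feature coordinates. Each least-squares fit is stored as a vector and a matrix. All past policies can be evaluated at a given context by one pass through these fits. Certify is called at most $T$ times, and each call performs linear algebra on matrices with $O(KT)$ rows and columns. ∎

### B.4 Proof of Corollary 6

Let $\lambda=\tau\sqrt\iota$. Place a constant feature before the other features. Run the algorithm on the losses $\frac12+\frac1{2\lambda}\ell'_t$, where $\ell'_t$ is $\ell_t$ clipped to $[-\lambda,\lambda]$.

The tail bound gives $\mathbb E(|\ell_t(a)|-\lambda)_+^2\le2\tau^2e^{-\iota}$. By Jensen's inequality, the new mean loss is within squared $\|\cdot\|_*$-distance $Ke^{-\iota}\le1/T$ of $\frac12+\frac1{2\lambda}f_t$, which is linear in $d_{m^\star}+1$ features. Theorem 5 bounds the regret to $\pi^\star$ in the new problem by $\tilde O(\sqrt{Kd_{m^\star}T})$.

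Except with probability $2KTe^{-\iota}\le\delta$, no loss is clipped. In that case the original regret is $2\lambda$ times the new regret. ∎

## C Proof of Theorem 7

As in Lattimore (2015) and Marinov and Zimmert (2021), low regret in a simple environment limits exploration. To hide the complex environment, our adversary subtracts the posterior mean of its own signal, as in the innovation process of filtering theory.

Let $\phi^1(x,a)=(\mathbb I\{a=1\},\mathbb I\{a=2\})$, and let $\phi^2$ append the features $\mathbb I\{a=2,x=i\}$ for $i\le d$. All losses are Bernoulli. Put
$$\Delta=\min\Big\{\frac1{20},\frac d{160R}\Big\}.$$
In the *simple environment*, action $1$ has mean $\frac12$ and action $2$ has mean $\frac12+\Delta$. In this environment the expected number of plays of action $2$ is at most $R/\Delta$.

For the *complex environment*, draw $\sigma$ uniformly from $\{\pm1\}^d$. Recursively, let $\nu_t(i)$ be the conditional mean of $\sigma_i$ given the contexts, actions and observed losses before round $t$, and set
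$$f_t(i,1)=\tfrac12,\qquad f_t(i,2)=\tfrac12+\Delta+4\Delta\big(\sigma_i-\nu_t(i)\big).$$
These functions lie in $\mathcal F_2$ and take values in $[0,1]$. For each fixed $\sigma$ they define an adaptive adversary.

Averaged over $\sigma$, the next observed loss has conditional mean $\frac12$ after action $1$ and $\frac12+\Delta$ after action $2$. So the whole observed history has exactly the same law as in the simple environment. In particular, the learner's expected loss is at least $\frac12$ in every round, and it plays action $2$ at most $R/\Delta$ times in expectation.

The likelihood factorizes over the coordinates of $\sigma$. The martingale $\nu_t(i)$ therefore moves only when $(x_t,a_t)=(i,2)$. By Bayes' rule, its increment in such a round has conditional variance
$$\frac{16\Delta^2(1-\nu_t(i)^2)^2}{1/4-\Delta^2}\le80\Delta^2 .$$
Hence $\sum_i\mathbb E\,\nu_t(i)^2\le80\Delta R\le d/2$. Since $x_t$ is uniform and independent of the past, $\nu=\nu_t(x_t)$ satisfies $\mathbb E\nu=0$ and $\mathbb E\nu^2\le1/2$.

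Let $\pi_\sigma$ choose action $2$ exactly when $\sigma_x=-1$. Given the history and $x_t$, this happens with probability $(1-\nu)/2$. So the expected loss of $\pi_\sigma$ in round $t$ is
$$\frac12+\mathbb E\Big[\frac{1-\nu}2\big(\Delta-4\Delta(1+\nu)\big)\Big]=\frac12+\frac\Delta2-2\Delta\big(1-\mathbb E\nu^2\big)\le\frac12-\frac\Delta2 .$$
The expected regret to $\pi_\sigma$, averaged over $\sigma$, is thus at least $T\Delta/2$. Some fixed $\sigma$ attains at least this value, which is the claimed bound. ∎
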